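\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KS}{d_{\mathrm{K}}}

\begin{document}
\title{Lower Bounds for the Total Variation Distance Between Unimodal Distributions with Given Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two probability measures on the real line, with means differing by $a$ and standard deviations $\sigma_P,\sigma_Q$, are known to have total variation distance at least $\rho=a^2/((\sigma_P+\sigma_Q)^2+a^2)$. For unimodal measures we improve this to $\min\{2\rho/\sqrt3,(1+8\rho)/9\}$, which is attained for every $\rho$ when the variances are equal. For arbitrary variances, we give a formula for the tight bound when $\rho\le 3/8$, and otherwise reduce the problem to a finite-dimensional minimization.
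\end{abstract}

\section{Introduction}
The total variation (TV) distance measures how well two distributions can be told apart from one observation. Nishiyama~\cite{nishiyama} proved that, for probability measures $P,Q$ on the real line whose means differ by $a\neq0$,
\begin{align}\label{rho}
\TV(P,Q)\ge\rho:=\frac{a^2}{(\sigma_P+\sigma_Q)^2+a^2},
\end{align}
and that this is tight. Pairs sharing an atom, like the extremal ones, had been used by Frigyik and Gupta~\cite{frigyik} to bound the worst-case Bayes error. Lasserre~\cite{lasserre} recovered \eqref{rho} as the first level of a semidefinite hierarchy, which improves it by using higher moments.

For positive variances, the extremal measures in \cite{nishiyama} have two atoms each, so they are not unimodal. One may ask how far \eqref{rho} improves under unimodality, with no further moments. For Chebyshev's inequality the answer is the Vysochanskij--Petunin inequality~\cite{vp}. Its one-sided form~\cite{mercadier,ion}, applied to $P$ and $Q$ at the point dividing the means in the ratio $\sigma_P:\sigma_Q$, gives $\TV\ge(1+8\rho)/9$ for $\rho\ge5/8$. For smaller $\rho$ it gives only $8\rho/3-1$, which is vacuous when $\rho\le3/8$.

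In this paper, we find the largest function of $\rho$ that bounds the TV distance of all unimodal pairs from below. It is attained when the variances are equal. In the range $\rho\le3/8$, we find the tight bound for every pair of variances. In the remaining case, where $\rho>3/8$ and the variances are positive and unequal, we do not obtain a formula, but we reduce the problem to two explicit finite-dimensional families.

We bound weighted integrals of quantile functions by changing the weight and then applying the Cauchy--Schwarz inequality. This idea goes back to Moriguti~\cite{moriguti} and is developed in \cite{rychlik}. Averages of quantiles of a single unimodal distribution were bounded by Bernard, Kazzi and Vanduffel~\cite{bkv}, and the part of our proof with a constant weight recovers their bound on the expected shortfall at levels at least $1/2$. Distances below $1/2$ are handled by the non-constant weights constructed here.

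\section{Main Results}
\subsection{Preliminaries}
We write $U[c,d]$ for the uniform distribution on $[c,d]$, $\delta_z$ for the unit mass at $z$, and $y_\pm:=\max\{\pm y,0\}$.

\begin{definition}
For probability measures $P,Q$ on $\Reals$ with distribution functions $F_P,F_Q$, the \emph{TV distance} and the \emph{Kolmogorov distance} are
\[
\TV(P,Q):=\sup_A|P(A)-Q(A)|,\qquad \KS(P,Q):=\sup_y|F_P(y)-F_Q(y)|.
\]
The minimum $P\wedge Q$ and the maximum $P\vee Q$ have masses $1-\TV(P,Q)$ and $1+\TV(P,Q)$.
\end{definition}

\begin{definition}
A finite measure on $\Reals$ is \emph{unimodal} with mode $\mu$ if it is the sum of an atom at $\mu$, possibly zero, and a density that is nondecreasing on $(-\infty,\mu)$ and nonincreasing on $(\mu,\infty)$. A function on $(0,n)$ is \emph{admissible} with turning point $s_0\in[0,n]$ if it is continuous, nondecreasing, concave on $(0,s_0)$ and convex on $(s_0,n)$.
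\end{definition}
A measure of mass $n$ is unimodal exactly when its quantile function on $(0,n)$ is admissible.

\begin{definition}
Let $E$ have mass $n\ge1$ and quantile function $x$. For $0\le r\le n-1$, the \emph{window} $W_r$ of $E$ is the image under $x$ of Lebesgue measure on $(r,r+1)$. We call $W_0$ the lowest window and $W_{n-1}$ the highest. Windows of a unimodal measure are unimodal probability measures.
\end{definition}

\begin{definition}
Let $\mathcal U$ be the set of pairs $(P,Q)$ of unimodal probability measures with means $m_P,m_Q$ and variances $\sigma_P^2,\sigma_Q^2$. The modes are not prescribed. We put
\[
T:=\inf_{(P,Q)\in\mathcal U}\TV(P,Q).
\]
\end{definition}
Throughout, $a:=m_Q-m_P>0$ and $\sigma_P+\sigma_Q>0$, so that $0<\rho<1$.

\subsection{Lower bounds for unimodal measures}
\begin{theorem}\label{th1}
Let $\Phi(\rho):=\min\{2\rho/\sqrt3,\ (1+8\rho)/9\}$.
\begin{enumerate}[(a)]
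\item Every $(P,Q)\in\mathcal U$ satisfies
\begin{align}\label{main}
\TV(P,Q)\ge\KS(P,Q)\ge\Phi(\rho).
\end{align}
\item If $\sigma_P=\sigma_Q$, then $T=\Phi(\rho)$. Up to an affine change of variable, it is attained by the following $P$ and its reflection $Q$ about the origin:
\begin{align*}
P&=(1-2\rho)\,\delta_0+2\rho\,U[-1-\sqrt3,\,-1+\sqrt3], &&\text{if }\rho\le\rho_0,\\
P&=\tfrac{4\rho-1}{3}\,\delta_{-2}+\tfrac{4(1-\rho)}3\,U[-2,1], &&\text{if }\rho\ge\rho_0,
\end{align*}
where $\rho_0:=1/(6\sqrt3-8)\approx0.418$.
\item For all variances, $T\le\min\{1,4\rho/3\}$, with equality if $\sigma_P\sigma_Q=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
We have $\Phi(\rho)>\rho$ on $(0,1)$, so unimodality always improves \eqref{rho}. By Item (c), the gain is never more than a factor $4/3$. In particular, the tight bound remains quadratic in $a$ as $a\to0$.
\end{remark}

To describe the dependence on the two variances separately, define for $0<t<1$
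\begin{align}\label{rhot}
\rho_t:=\frac{a^2}{\frac{\sigma_P^2}{1-t}+\frac{\sigma_Q^2}{t}+a^2},\qquad
C(t):=\frac{\sqrt3}{2}\cos\Bigl(\frac13\arcsin(2t-1)\Bigr).
\end{align}
Then $\sup_t\rho_t=\rho$ and $3/4<C(t)\le\sqrt3/2$.

\begin{theorem}\label{th2}
Suppose that $\rho\le3/8$, that is, $a\le\sqrt{3/5}\,(\sigma_P+\sigma_Q)$. Then
\begin{align}\label{exact}
T=\sup_{0<t<1}\frac{\rho_t}{C(t)}.
\end{align}
This is also the minimum of $\KS$ over $\mathcal U$. It is attained by a pair with a common atom, in which each measure has at most one uniform piece on either side of the atom.
\end{theorem}

The next theorem has no restriction on $\rho$.

\begin{theorem}\label{th3}
Let $\sigma_P,\sigma_Q>0$. Then $T$ is the minimum of $\TV(P,Q)$ over the pairs that have means $m_P,m_Q$, variances at most $\sigma_P^2,\sigma_Q^2$, and one of the following forms.
\begin{enumerate}[(A)]
\item $P$ and $Q$ are the lowest and highest windows of a unimodal measure consisting of at most two uniform pieces and at most one atom.
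\item Each of $P$ and $Q$ consists of a constant density on a compact interval and an atom in that interval, and the two constants are equal.
\end{enumerate}
\end{theorem}
The three theorems are proved in Section~\ref{proofs}. Theorem~\ref{th1} extends to $\Reals^d$ as follows.

\begin{proposition}
Let $P,Q$ be probability measures on $\Reals^d$ all of whose one-dimensional projections are unimodal. Let them have positive definite covariance matrices $\Sigma_P,\Sigma_Q$, and let $\bm a:=\bm m_Q-\bm m_P\ne0$. Then
\[
\TV(P,Q)\ge\max_{\bm u\ne0}\Phi\Biggl(\frac{(\bm u^T\bm a)^2}{\bigl(\sqrt{\bm u^T\Sigma_P\bm u}+\sqrt{\bm u^T\Sigma_Q\bm u}\bigr)^2+(\bm u^T\bm a)^2}\Biggr).
\]
If $\Sigma_P=\Sigma_Q=\Sigma$, the bound equals $\Phi(\Delta^2/(4+\Delta^2))$, where $\Delta^2:=\bm a^T\Sigma^{-1}\bm a$, and some such pair with these moments attains it.
\end{proposition}
\begin{proof}
Projection does not increase the TV distance, so the bound follows from \eqref{main}. The optimization over $\bm u$ is that of the minimax probability machine~\cite{lanckriet}. For equal covariances, the Cauchy--Schwarz inequality shows that $\bm u=\Sigma^{-1}\bm a$ is optimal and that $\Sigma-\bm a\bm a^T/\Delta^2$ is positive semidefinite.

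Let $\xi,\zeta$ have the laws in Theorem~\ref{th1}(b) with means $0,1$ and variance $\Delta^{-2}$. Let $\bm N$ be an independent centered Gaussian vector with covariance $\Sigma-\bm a\bm a^T/\Delta^2$. The laws of $\bm m_P+\xi\bm a+\bm N$ and $\bm m_P+\zeta\bm a+\bm N$ have the required moments, and their TV distance is at most $\Phi(\Delta^2/(4+\Delta^2))$. Their projections are unimodal because convolution with a Gaussian preserves unimodality~\cite{ibragimov}.
\end{proof}

\section{Proofs of Theorems}\label{proofs}
\subsection{Proofs of Lemmas}
For a unimodal pair $(P,Q)$, put $X(s):=F_P^{-1}(s)$ and $Z(s):=-F_Q^{-1}(1-s)$. Both are admissible on $(0,1)$. If $\int_0^1f=k$, the Cauchy--Schwarz inequality gives
\begin{align}\label{cs}
\int_0^1fX\le k\,m_P+\sigma_P\Bigl(\int_0^1f^2-k^2\Bigr)^{1/2}.
\end{align}
The same holds for $Z$, with $-m_Q,\sigma_Q$ in place of $m_P,\sigma_P$. We call a function \emph{balanced} on an interval if it is orthogonal there to all affine functions.

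\begin{lemma}\label{lem_shift}
Let $\KS(P,Q)\le p<1$. Let $w\ge0$ be bounded on $(p,1)$, and put $\bar w(s):=w(1+p-s)$. Then $\int_p^1wX+\int_p^1\bar wZ\ge0$.
\end{lemma}
\begin{proof}
For $p<s<1$ we have $F_Q(X(s))\ge F_P(X(s))-p\ge s-p$. Hence $F_Q^{-1}(s-p)\le X(s)$, that is, $X(s)+Z(1+p-s)\ge0$. Multiply by $w$ and integrate.
\end{proof}

The admissible functions do not form a convex set, because the turning point is free. The next lemma shows that two replacements for $w$ suffice for all turning points.

\begin{lemma}\label{lem_two}
Let $0<p<\gamma\le n$, and let $w,f,g$ be bounded functions on $(0,n)$ such that
\begin{enumerate}[(i)]
\item $f-w$ and $g-w$ are balanced on $(0,n)$;
\item $f$ and $g$ are nondecreasing, and $g\ge0$;
\item $w=0$ on $(0,p)$, and $w$ is nonincreasing on $(p,\gamma)$;
\item $f\le w$ on $(p,\gamma)$, and $f=w\le g$ on $(\gamma,n)$.
\end{enumerate}
Then $\int wX\le\max\{\int fX,\int gX\}$ for every integrable admissible $X$ on $(0,n)$.
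\end{lemma}
\begin{proof}
Say that a function has pattern $(-,+,\dots)$ if its domain splits into consecutive, possibly empty, intervals on which it is $\le0$, $\ge0$, and so on. If an absolutely continuous function vanishes at both endpoints and its derivative has an alternating pattern, then the function has that pattern with the last sign removed.

For $\theta\in[0,1]$, put
\[
h_\theta:=(1-\theta)f+\theta g-w,\qquad D_\theta(s):=\int_0^s(s-r)h_\theta(r)\,\dif r .
\]
By (i), $D_\theta$ and $D_\theta'$ vanish at $0$ and $n$. The function $h_\theta$ is nondecreasing on $(0,p)$ and on $(p,\gamma)$, and nonnegative on $(\gamma,n)$. So it has pattern $(-,+,-,+)$, and $D_\theta$ has pattern $(-,+)$. Moreover, $h_0$ has pattern $(-,+,-)$ and $h_1$ has pattern $(+,-,+)$, so $D_0\le0\le D_1$.

Let $s_0$ be a turning point of $X$. The sets
\[
\{\theta: D_\theta\le0\text{ on }[0,s_0]\},\qquad\{\theta: D_\theta\ge0\text{ on }[s_0,n]\}
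\]
are closed and nonempty, and they cover $[0,1]$. Hence some $\theta$ lies in both, and then $D_\theta(s_0)=0$. If $X'$ is bounded, two integrations by parts give
\[
\int h_\theta X=\int D_\theta\,\dif X'\ge0,
\]
since $\dif X'\le0$ on $(0,s_0)$ and $\dif X'\ge0$ on $(s_0,n)$. For general $X$, replace $X'$ by $\min\{X',L\}$, keeping $X(n/2)$ fixed, and let $L\to\infty$ by dominated convergence. Thus $\int wX\le(1-\theta)\int fX+\theta\int gX$.
\end{proof}

\begin{lemma}\label{lem_g}
Let $0<b<1/2$, $c:=(3+2b)/4$ and $n\ge2c$. On $(0,n)$, let $f(s):=1-2c(1+b-s)_+/(1+b)^2$. There is a bounded nondecreasing $g\ge0$ such that $g-f$ is balanced on $(0,n)$ and $\int g^2\le\int f^2$.
\end{lemma}
The proof is given in Appendix~\ref{app}.

We now construct the extremal pairs. For $0<t<1$, let $b,\bar b\in(0,1/2)$ be the solutions of
\[
t=b^2(3+2b),\qquad 1-t=\bar b^2(3+2\bar b).
\]
Then $1-t=(1+b)^2(1-2b)$ and $t=(1+\bar b)^2(1-2\bar b)$. With $\psi:=\frac13\arcsin(2t-1)$, the triple-angle formula gives $b=\cos(\frac\pi6-\psi)-\frac12$ and $\bar b=\cos(\frac\pi6+\psi)-\frac12$. Hence
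\begin{align}\label{bb}
1+b+\bar b=2C(t).
\end{align}
For $0<p\le1/(2C(t))$, put $\alpha:=(1+b)p$ and $\gamma:=1-\bar bp$, so that $p<\alpha\le\gamma<1$. The function
\begin{align}\label{x}
x(s):=-\frac{(\alpha-s)_+}{2pb^2(1+b)^2}+\frac{(s-\gamma)_+}{2p\bar b^2(1+\bar b)^2},\qquad0<s<1+p,
\end{align}
is admissible. Let $P_{t,p}$ and $Q_{t,p}$ be the lowest and highest windows of the measure with this quantile function. They share the image of $(p,1)$, so $\TV(P_{t,p},Q_{t,p})\le p$.

\begin{lemma}\label{lem_main}
In the following statements, $\rho_t$ is computed from the moments of the pair in question.
\begin{enumerate}[(a)]
\item The mean of $Q_{t,p}$ exceeds that of $P_{t,p}$, and this pair has $\rho_t=C(t)p$.
\item If $0<p\le2/(4C(t)+1)$, every unimodal pair with finite variances, $m_P<m_Q$ and $\KS(P,Q)\le p$ has $\rho_t\le C(t)p$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $(0,1)$, define
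\begin{align}\label{fw}
f:=1+tx,\qquad w:=\bigl(1+(1-t)x_-+tx_+\bigr)\mathbf 1_{(p,1)}.
\end{align}
Then $f=w$ on $(\alpha,1)$. On $(0,\alpha)$,
\[
f(s)=1-\frac{3+2b}{2p(1+b)^2}(\alpha-s),\qquad
w(s)=\Bigl(1+\frac{1-2b}{2pb^2}(\alpha-s)\Bigr)\mathbf 1_{\{s>p\}}.
\]
The difference $f-w$ is balanced on $(0,\alpha)$, because
\begin{align*}
\int_0^\alpha(f-w)&=p\Bigl(1-\frac{3+2b}4-\frac{1-2b}4\Bigr)=0,\\
\int_0^\alpha(\alpha-s)(f-w)\,\dif s&=p^2\Bigl(b+\frac12-\frac{(3+2b)(1+b)}6-\frac{(1-2b)b}6\Bigr)=0.
\end{align*}
By \eqref{bb},
\[
k:=\int_0^1w=\int_0^1f=1-\frac{3+2b}4p+\frac{1-2\bar b}4p=1-C(t)p.
\]
Replacing $t$ by $1-t$ leaves $k$ unchanged. It turns $x$ into $\bar x(s):=-x(1+p-s)$, $w$ into $\bar w$, and $f$ into $\bar f:=1+(1-t)\bar x$.

We first prove (a). Let $m_1,m_2$ and $\sigma_1,\sigma_2$ be the means and standard deviations of $P_{t,p},Q_{t,p}$. From $1+tm_1=k=1-(1-t)m_2$ we get
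\[
a_0:=m_2-m_1=\frac{1-k}{t(1-t)}>0.
\]
Since $x$ is affine on $(0,\alpha)$, we have $\int_0^1fx=\int wx$. Likewise $\int_0^1\bar f\bar x=\int\bar w\bar x=-\int wx$. The left sides equal $km_1+t\sigma_1^2$ and $-km_2+(1-t)\sigma_2^2$. Adding them gives
\begin{align}\label{var}
t\sigma_1^2+(1-t)\sigma_2^2=ka_0 .
\end{align}
Together with $t(1-t)a_0^2=(1-k)a_0$, this yields $\rho_t=1-k$.

We next prove (b). The function $s\mapsto f(ps)$ on $(0,\gamma/p)$ is the one in Lemma~\ref{lem_g}. The hypothesis on $p$ and \eqref{bb} give $\gamma/p=1/p-\bar b\ge3/2+b=2c$. After rescaling, that lemma supplies $g$ on $(0,\gamma)$, and Lemma~\ref{lem_two} applies with $n=\gamma$. Extend $g$ by $g:=f=w$ on $(\gamma,1)$. On $(0,1)$ we then have
\[
\int wX\le\max\Bigl\{\int fX,\int gX\Bigr\},\qquad\int g=k,\qquad\int g^2\le\int f^2=k^2+t^2\sigma_1^2 .
\]
By \eqref{cs}, $\int wX\le km_P+t\sigma_1\sigma_P$. The same argument with $1-t$ gives $\int\bar wZ\le-km_Q+(1-t)\sigma_2\sigma_Q$. Lemma~\ref{lem_shift} and \eqref{var} now yield
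\[
ka\le t\sigma_1\sigma_P+(1-t)\sigma_2\sigma_Q\le\sqrt{ka_0\bigl(t\sigma_P^2+(1-t)\sigma_Q^2\bigr)}.
\]
Hence $k\,t(1-t)a^2\le(1-k)(t\sigma_P^2+(1-t)\sigma_Q^2)$, which says that $\rho_t\le1-k$.
\end{proof}

The last lemma is a form of the bathtub principle~\cite[Theorem 1.14]{lieb}.

\begin{lemma}\label{lem_window}
Let $E$ be a finite measure with finite second moment, and let $R\le E$ be a probability measure. Either $R$ is a window of $E$, or some window has the same mean as $R$ and strictly smaller variance.
\end{lemma}
\begin{proof}
We may assume that $E$ has mass $n>1$. Let $x$ be its quantile function. The signed measure $R-W_0$ is nonpositive below $x(1)$ and nonnegative above it. So the mean of $R$ exceeds that of $W_0$ unless $R=W_0$. The opposite statement holds for $W_{n-1}$. In the remaining case, $R$ has the mean of some $W_r$ with $0<r<n-1$. The variance of $R$ minus that of $W_r$ is then
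\[
\int(y-x(r))(y-x(r+1))\,\dif(R-W_r)(y)\ge0,
\]
because $R-W_r$ has the sign of the integrand. Equality forces $R-W_r$ to be supported on at most two points. Its mass and first moment vanish, so it is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
\begin{proof}
We first prove Item (a). Let $p:=\KS(P,Q)>0$. We may assume $p<1$, and we must show that
\begin{align}\label{goal}
\rho\le\max\Bigl\{\frac{\sqrt3}2p,\ \frac{9p-1}8\Bigr\}.
\end{align}
If $p\le2/5$, Lemma~\ref{lem_main}(b) applies for every $t$ and gives $\rho=\sup_t\rho_t\le\sqrt3p/2$.

Let $p>2/5$ and $q:=1-p$. Below we choose a weight $w=\bar w$ on $(p,1)$, with mass $k$ and hence centroid $1-q/2$. The function
\[
g(s):=\frac{8k}{9q^2}\Bigl(s-1+\frac{3q}2\Bigr)_+
\]
has the same mass and centroid on $(0,1)$, and $\int g^2=8k^2/(9q)$. We also choose $f$ so that Lemma~\ref{lem_two} applies with $n=1$. Put $N:=\max\{\int f^2,\int g^2\}/k^2$. Then Lemmas~\ref{lem_shift} and~\ref{lem_two}, with \eqref{cs}, give $a\le\sqrt{N-1}\,(\sigma_P+\sigma_Q)$, that is,
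\begin{align}\label{N}
\rho\le1-\frac1N=\max\Bigl\{1-\frac{k^2}{\int f^2},\ \frac{9p-1}8\Bigr\}.
\end{align}
\begin{enumerate}[1)]
\item $2/5<p<1/2$: Take $f,w,\gamma$ as in \eqref{x} and \eqref{fw}, with $t=1/2$. Here $b=\bar b=(\sqrt3-1)/2$, $k=1-\sqrt3p/2$, and $f(s)=1-(\alpha-s)_+/p+(s-\gamma)_+/p$. Direct integration gives $\int f^2=k$. The only hypothesis left to check is $g\ge w$ on $(\gamma,1)$. Both functions are affine there, and
\[
g(1)=\frac{4k}{3q}>1.45>1+b=w(1),\qquad
g(\gamma)=g(1)\Bigl(1-\frac{2bp}{3q}\Bigr)>1.45\cdot0.75>1=w(\gamma).
\]
\item $1/2\le p\le2/3$: Take $\gamma=1$, $w=\mathbf 1_{(p,1)}$ and $f(s)=1-\frac8{9p}(\frac{3p}2-s)_+$. The function $1-f$ has mass $p$ and centroid $p/2$, so $f-w$ is balanced. Also $f\le1$, and $\int f^2=1-10p/9\le8q/9=\int g^2$.
\item $2/3<p<1$: Take $\gamma=1$, $w=\mathbf 1_{(p,1)}$ and $f(s)=q(1+6p(s-\frac12))$. Then $f\le q(1+3p)\le1$. Moreover, $f$ is the orthogonal projection of both $w$ and $g$ onto the affine functions, so $\int f^2\le\int g^2$.
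\end{enumerate}
In each case \eqref{N} implies \eqref{goal}.

We next prove Item (b). The two branches of $\Phi$ cross at $\rho_0\in(1/4,1/2)$, so the displayed measures are unimodal probability measures in the stated ranges. Each has mean $-2\rho$ and second moment $4\rho$. With its reflection, it therefore has $a=4\rho$ and common variance $4\rho(1-\rho)$, and the ratio in \eqref{rho} equals $\rho$. The TV distance is $2\rho/\sqrt3$ for the first pair and $1-\frac23\cdot\frac{4(1-\rho)}3=(1+8\rho)/9$ for the second.

We finally prove Item (c). For the upper bound we may assume $p:=4\rho/3<1$. Put $d_P:=a\sigma_P/(\sigma_P+\sigma_Q)$, $d_Q:=a-d_P$ and $z:=m_P+d_P$. The pair
\begin{align}\label{simple}
P=(1-p)\delta_z+pU[z-2d_P/p,\,z],\qquad Q=(1-p)\delta_z+pU[z,\,z+2d_Q/p]
\end{align}
belongs to $\mathcal U$ and has TV distance at most $p$.

Conversely, let $\sigma_Q=0$, and let $(P,Q)\in\mathcal U$ have TV distance $p<1$. Then $P$ has an atom of mass $1-p$ at $m_Q$, which is its mode. By Khinchin's representation~\cite{dj}, $P$ is the law of $m_Q+SV$, where $S\sim U[0,1]$ is independent of $V$. As $V\ne0$ with probability $p$,
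\begin{align}\label{khin}
a^2=\tfrac14(\E V)^2\le\tfrac p4\,\E V^2=\tfrac{3p}4(\sigma_P^2+a^2).
\end{align}
Hence $p\ge4\rho/3$. The case $\sigma_P=0$ is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}
\begin{proof}
Since $C(t)>3/4$ and $\rho_t\le3/8$, we have
\begin{align}\label{range}
\frac{\rho_t}{C(t)}<\frac2{4C(t)+1}\qquad(0<t<1).
\end{align}
So a pair in $\mathcal U$ with $\KS(P,Q)<\rho_t/C(t)$ would contradict Lemma~\ref{lem_main}(b). This proves the lower bound for both distances. If $\sigma_P\sigma_Q=0$, the supremum in \eqref{exact} is $4\rho/3$, and \eqref{simple} attains it.

If $\sigma_P,\sigma_Q>0$, then $\rho_t\to0$ at both ends of $(0,1)$. So the supremum $p$ is attained at some interior $t$. Let $\rho^*_\tau$ denote the quantity in \eqref{rhot}, with parameter $\tau$, for the pair $(P_{t,p},Q_{t,p})$. By Lemma~\ref{lem_main} and the strict inequality \eqref{range}, $\rho^*_\tau\le C(\tau)p$ for $\tau$ near $t$, with equality at $\tau=t$. The same is true of $\rho_\tau$. Hence $\rho_\tau$ and $\rho^*_\tau$ have the same value and derivative at $t$. But
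\[
\tau(1-\tau)\Bigl(\frac1{\rho_\tau}-1\Bigr)=\tau\frac{\sigma_P^2}{a^2}+(1-\tau)\frac{\sigma_Q^2}{a^2}
\]
is affine in $\tau$, so this value and derivative determine $\sigma_P/a$ and $\sigma_Q/a$. Therefore an affine image of $(P_{t,p},Q_{t,p})$ lies in $\mathcal U$. Its TV distance is at most $p$, and it has the stated form because \eqref{range} gives $\alpha<\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}
\begin{proof}
Let $\mathcal U'$ be the set of unimodal pairs with the given means and with variances at most $\sigma_P^2,\sigma_Q^2$. A deficit in the variance of $P$ can be filled by passing to $(1-\epsilon)P+\epsilon U[m_P-L,m_P+L]$. Here $L\to\infty$ as $\epsilon\to0$, so the mixture is unimodal for small $\epsilon$. The same applies to $Q$. Thus $T$ is also the infimum over $\mathcal U'$, and it suffices to find a minimizer in $\mathcal U'$ of form (A) or (B).

Weak limits of unimodal distributions are unimodal~\cite{dj}, so $\mathcal U'$ is weakly compact. The TV distance and the variances are lower semicontinuous on it. Choose $(P,Q)\in\mathcal U'$ with $\TV(P,Q)=p:=T$ and, subject to this, with the least sum of variances. We have $p>0$ since the means differ. Also $p<1$, as we see by mixing point masses with small amounts of overlapping uniform distributions. An affine contraction restores the given means whenever their difference is at least $a$. Hence:
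\begin{quote}
$(*)$ No unimodal pair has TV distance at most $p$, difference of means at least $a$, and variances at most those of $P,Q$ with one strictly smaller.
\end{quote}
Let $E:=P\vee Q$. It has mass $1+p$, so any two probability measures below $E$ have TV distance at most $p$.

\emph{Case 1: $E$ is unimodal.} By Lemma~\ref{lem_window} and $(*)$, $P$ and $Q$ are windows of $E$. Since $\TV(W_r,W_{r'})\le|r-r'|$, they are $W_0$ and $W_p$. If one is a point mass, $(*)$ and the equality case of \eqref{khin} show that the other is an atom plus a uniform piece, which gives form (A). Assume therefore that both variances are positive.

Let $x$ be the quantile function of $E$, with turning point $s_0$. Let $\mathcal K$ be the convex cone of square-integrable admissible functions on $(0,1+p)$ with this turning point. For $y\in\mathcal K$, let $v_1(y),v_2(y)$ be the variances of its lowest and highest windows, and let $a(y)$ be the difference of their means. The functions $v_1,v_2$ are convex. By $(*)$ and separation in $\Reals^2$, there is $t\in[0,1]$ such that $x$ minimizes $v:=tv_1+(1-t)v_2$ on $\{y\in\mathcal K:a(y)=a\}$. By homogeneity, $x$ minimizes $v(y)/a(y)^2$ where $a(y)>0$. Differentiating, we obtain $\int\varphi y\ge0$ whenever $x+y\in\mathcal K$, where
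\[
\varphi:=\bigl(t(x-m_P)+\eta\bigr)\mathbf 1_{(0,1)}+\bigl((1-t)(x-m_Q)-\eta\bigr)\mathbf 1_{(p,1+p)},\qquad\eta:=\frac{v(x)}a>0.
\]

Call an open interval \emph{active} if $x$ is strictly increasing and $\varphi$ is balanced on it. Every active interval contains $p$ or $1$. Otherwise $\varphi$ would be strictly increasing or a nonzero constant on it, and such a function is not balanced. So there are at most two disjoint active intervals.

Let $G(r):=\int\varphi(s)(r-s)_+\dif s$. The choice $y(s)=-(r-s)_+$ gives $G\le0$ on $(0,s_0)$. Let $\pi$ be the positive measure $-x''$ on $(0,s_0)$. For a compact $A\subset(0,s_0)$, the choice $y(s)=\int_A(r-s)_+\pi(\dif r)$ is allowed and gives $\int_AG\,\dif\pi\ge0$. Thus $G$ vanishes on the support of $\pi$. Since $G$ is $C^1$ and nonpositive, so does $G'$. It follows that $(0,r)$ is active for every $r\in(0,s_0)$ in the support of $x''$, and so is the interval between two such points. The symmetric statements hold to the right of $s_0$. Hence the support of $x''$ has at most two points other than $s_0$, and $x$ is piecewise affine.

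Now choose $s_0$ in the interior of a piece of least slope, and repeat the argument. It shows that $x$ has at most three pieces, and that the pieces not containing $s_0$ are active. If the least slope is positive, all small affine perturbations of $x$ stay in $\mathcal K$. Then $\varphi$ is balanced on $(0,1+p)$, so the remaining piece is active too, and there are at most two pieces. Thus $x$ has at most two pieces of positive slope and at most one constant piece. This is form (A).

\emph{Case 2: $E$ is not unimodal.} Then $P$ and $Q$ have no common mode, and in particular no common atom. Let $f_P,f_Q$ be the densities of their continuous parts, and let $h:=\operatorname{ess\,sup}\min\{f_P,f_Q\}$. It is finite because the modes differ, and positive because $p<1$.

The part of $P$ in excess of the density $\min\{f_P,h\}$ is supported on the interval of modes of that density. Collapsing this excess to its barycenter preserves unimodality and the mean, and leaves $P\wedge Q$ in place. By $(*)$, the excess is already an atom or zero. Hence $f_P\le h$, and likewise $f_Q\le h$.

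At each level below $h$, the upper level sets of $f_P$ and $f_Q$ are overlapping intervals. So $B:=\max\{f_P,f_Q\}$ is a unimodal density, and its interval of modes $[z_0,z_1]$ contains the modes of $P$ and $Q$. Since $E$ is not unimodal, both $P$ and $Q$ have atoms, at distinct points $\mu,\nu\in[z_0,z_1]$. Adding either atom to $B$ gives a unimodal measure below $E$. By Lemma~\ref{lem_window} and $(*)$, $f_P$ and $f_Q$ are restrictions of $B$ to closed intervals containing $\mu$ and $\nu$, respectively. As $B=h$ on $(z_0,z_1)$, form (B) will follow once we show that $B$ vanishes outside $[z_0,z_1]$.

For small $\epsilon>0$, we may \emph{shift} the atom of $P$: use part of its mass to raise the density to $h$ on $(\mu-\epsilon,\mu)$, and place the rest at $\mu-\epsilon$. This preserves unimodality and does not increase the TV distance. If $\mu>m_P$, a small shift lowers both the mean and the variance of $P$, contrary to $(*)$. Hence $z_0\le\mu\le m_P<m_Q$.

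Suppose that $B$ has mass to the left of $z_0$. Take $y_0<z_0$ in the interior of its support, close enough to the left end (possibly $-\infty$) that each of $f_P,f_Q$ either equals $B$ on $(-\infty,z_0)$ or vanishes on $(-\infty,y_0)$. At least one is of the first kind. In each measure of the first kind, remove the mass on $(-\infty,y_0)$ and use it to raise the density to $h$ on an interval ending at $z_0$. Since $B<h$ to the left of $z_0$, this interval lies to the right of $y_0$ when the removed mass is small. The operation preserves unimodality and does not reduce the common mass.

If $Q$ is modified, then the difference of means does not decrease. The mass moves towards the mean, so each modified variance strictly decreases. This contradicts $(*)$.

If only $P$ is modified, its mean rises by some $\lambda>0$, and its second moment about $\mu$ falls by at least $(\mu-y_0)\lambda$. Restore the mean by a shift of size $\epsilon$, which raises that second moment by at most $\epsilon\lambda$. As $y_0$ tends to the left end of the support, $\lambda$ and $\epsilon$ tend to zero, while $\mu-y_0$ increases. So the variance strictly decreases, again contradicting $(*)$.

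Thus $B$ vanishes to the left of $z_0$. Reflecting the line and exchanging $P$ and $Q$ shows that it also vanishes to the right of $z_1$.
\end{proof}

\appendices
\section{Proof of Lemma~\ref{lem_g}}\label{app}
\begin{proof}
Put $d:=1-c$, so that $c-3d=2b$ and $3c-d=2(1+b)$. The function $1-f$ has mass $c$ and centroid $(1+b)/3$. Direct integration gives
\[
K:=\int_0^nf=n-c\ge c,\qquad
M:=\int_0^n(n-s)f(s)\,\dif s=\frac{K^2}2-\frac{cd}6>0,\qquad
\int_0^nf^2=K-\frac{cb}{3(1+b)} .
\]
Let $L:=3M/K$.

If $L\ge n$, let $g$ be the orthogonal projection of $f$ onto the affine functions. Then $g-f$ is balanced and $\int g^2\le\int f^2$. The function $g$ is nondecreasing because $f$ is, and $g(0)=6M/n^2-2K/n\ge0$.

If $L<n$, let $g(s):=2K(s-n+L)_+/L^2$. It has the same $K$ and $M$ as $f$, so $g-f$ is balanced. Since $\int g^2=4K^3/(9M)$,
\[
K-\int_0^n g^2=\frac K3\cdot\frac{K^2-3cd}{3K^2-cd}.
\]
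Both factors on the right are positive and increasing in $K$ for $K\ge c$. Therefore
\[
K-\int_0^ng^2\ge\frac c3\cdot\frac{c-3d}{3c-d}=\frac{cb}{3(1+b)}=K-\int_0^nf^2 . \qedhere
\]
\end{proof}

\end{document}
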